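\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]

\newcommand{\framed}[1]{\bigskip\noindent\fbox{\begin{minipage}{0.95\linewidth}#1\end{minipage}}\bigskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\da}{^{\downarrow}}
\DeclareMathOperator{\Div}{Div}
\DeclareMathOperator{\supp}{supp}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\title{Universally Efficient Unbiased Sparsification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An unbiased \emph{sparsification} of $p\in\R^n$ is a random vector with mean $p$ whose support always belongs to a prescribed downward-closed family of sets. For the family of all sets of size at most $m$, Barnes et al.\ showed that one sparsification of a positive vector minimizes every convex permutation-invariant divergence among nonnegative competitors. They conjectured that signed competitors do no better. We prove this conjecture and determine how far the phenomenon extends. A universal optimum exists for all positive $p$ if and only if the family is a matroid, and in that case we describe it explicitly. For an arbitrary family of sets of size at most $m$, one sparsification is optimal for all convex permutation- and sign-invariant losses at once, up to rescaling by $\sum_{k=1}^m(\sqrt k-\sqrt{k-1})^2\le 1+\frac14\ln m$. This constant is best possible for every $m$. For intersections of $\kappa$ matroids, the worst factor over all dimensions is $(\frac14+o(1))\ln\kappa$.
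\end{abstract}

\section{Introduction}

A vector $p\in\R^n$ has to be stored or transmitted, and only certain sets of coordinates may be nonzero together. We replace $p$ by a random vector $Q$ that obeys this restriction and has mean $p$. There are many reasonable ways to measure the damage done by the replacement, and we may not know which of them will matter later. Can a single $Q$ be best for all of them?

We call such a $Q$ \emph{universally efficient}. The question connects several lines of work.

\begin{enumerate}
\item In \emph{unbiased sparsification with a single budget}, any $m$ coordinates may be nonzero. Fearnhead and Clifford~\cite{fc} minimized the squared Euclidean error. Barnes et al.~\cite{eus} proved that, for positive $p$, the same construction minimizes every convex permutation-invariant divergence among \emph{nonnegative} sparsifications. They removed the sign restriction for strictly convex, additively separable divergences, and conjectured that separability is unnecessary \cite[Section IV]{eus}. More recently, Wang and Li~\cite{wangli} found the sharp worst-case covariance bound for a single budget when given linear statistics must be preserved. Their comparison is with a reference covariance, whereas ours is with the optimum of each instance.

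\item In \emph{structured gradient compression}, the permitted supports are more complicated. An $N{:}M$ mask keeps $N$ entries in each block of $M$, and Chmiel et al.~\cite{chmiel} study unbiased masks of minimum variance. Such masks form a matroid, as do nested budgets on blocks, layers, and whole models. Transposable masks~\cite{hubara} constrain rows and columns together, and form an intersection of two matroids.

\item In \emph{convexification of symmetric sets}, Kim, Tawarmalani, and Richard~\cite{ktr} describe convex hulls by sorting and majorization. For sign- and permutation-invariant norms under a cardinality constraint, they obtain the same sorted vector that appears in~\cite{eus}. Bakong et al.~\cite{bakong} combine Jensen's inequality with weak majorization to bound the variance of unbiased low-rank approximations. Our Lemma~\ref{lem:profile} follows this approach.

\item In \emph{simultaneous optimization}, one seeks a deterministic point that is good for many objectives. Base polyhedra contain such points~\cite{fujishige,tamir,nagano}, and Schoot Uiterkamp~\cite{schoot} gives converses that characterize submodular polyhedra. When no exact solution exists, Goel and Meyerson~\cite{gm} compare each partial sum of the sorted coordinates with its own optimum. We borrow Fujishige's decomposition~\cite{fujishige} and the benchmark of~\cite{gm}. Our unknown, however, is a probability law on a nonconvex set, and its expected loss is in general not determined by its marginals.
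\end{enumerate}

In this paper we prove the conjecture of~\cite{eus}, extend the resulting theorem to all matroids, and show that it extends no further. We then find the exact worst-case cost of using one sparsification for all losses when the supports are arbitrary.

\subsection{Sampling Allowed Sets with Specified Marginals}\label{sec:marginals}

Write $[n]=\{1,\dots,n\}$ and $x(A)=\sum_{i\in A}x_i$, and let $\ones_A$ be the indicator vector of $A$. A \emph{support family} $\cS$ is a collection of subsets of $[n]$ that contains the singletons and is closed under taking subsets. Its members are the \emph{allowed} sets. Let $\rho(A)$ be the largest size of an allowed subset of $A$. The \emph{rank} of $\cS$ is $\rho([n])$.

The family is a \emph{matroid} if, whenever $I,J$ are allowed and $\abs I=\abs J+1$, some $i\in I\setminus J$ makes $J\cup\{i\}$ allowed. Assume this for the rest of the subsection. Then $\rho$ is submodular, and Edmonds' theorem~\cite{edmonds} says that $s\in\R^n_{\ge0}$ is the vector of inclusion probabilities of a random allowed set if and only if
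\begin{equation}\label{eq:edmonds}
s(A)\le\rho(A)\quad\text{for all }A\subseteq[n].
\end{equation}
With a single budget, sampling in proportion to $p$ is obstructed only by individual heavy coordinates. In a matroid, a whole set can be too heavy for its rank. We peel off such sets one at a time, as in~\cite{fujishige}.

\begin{defn}\label{def:chain}
Let $p\in\R^n_{\ge0}$ be nonzero. Its \emph{heavy chain}
$\varnothing=A_0\subsetneq A_1\subsetneq\dots\subsetneq A_t=\supp p$
is built as follows. Given $A_{j-1}$, put
\[
\ell_j=\max_{A_{j-1}\subsetneq A\subseteq\supp p}\
\frac{p(A\setminus A_{j-1})}{\rho(A)-\rho(A_{j-1})},
\]
and let $A_j$ be a maximizer of largest cardinality. Write $L_j=A_j\setminus A_{j-1}$ and $r_j=\rho(A_j)$.
\end{defn}

The denominators are positive because
\begin{equation}\label{eq:flat}
\rho(A_j\cup\{i\})>\rho(A_j)\quad\text{for } i\in\supp p\setminus A_j .
\end{equation}
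For $j=0$ this holds since singletons are allowed. For $j\ge1$, an index violating it could be added to $A_j$ to increase the ratio. Also $\ell_1>\dots>\ell_t>0$, for if $\ell_{j+1}\ge\ell_j$ then $A_{j+1}$ would have been a larger maximizer at step $j$.

Set $s_i=p_i/\ell_j$ for $i\in L_j$, and $s_i=0$ outside $\supp p$. The definition of $\ell_j$ and submodularity give, for every $A$,
\begin{align*}
s(A\cap L_j)&\le\rho(A_{j-1}\cup(A\cap L_j))-\rho(A_{j-1})\\
&\le\rho(A\cap A_j)-\rho(A\cap A_{j-1}).
\end{align*}
Summing over $j$ proves \eqref{eq:edmonds}, so these marginals can be realized. Note also that $s(A_j)=r_j$.

\subsection{Universal Efficiency}

\begin{defn}
An \emph{$\cS$-sparsification} of $p\in\R^n$ is an integrable random vector $Q\in\R^n$ with $\E[Q]=p$ and $\supp Q\in\cS$ almost surely. Its entries may have either sign. When $\cS$ consists of all sets of size at most $m$, we call it an \emph{$m$-sparsification}.
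\end{defn}

\begin{defn}
A \emph{generator} is a convex Borel function $F\colon\R^n\to\R\cup\{+\infty\}$ that is finite on $\R^n_{\ge0}$ and unchanged by permutations of the coordinates. It is \emph{sign-invariant} if $F(q)=F(\abs q)$, with absolute values taken coordinatewise. Following~\cite{eus}, a divergence is \emph{convex and permutation-invariant} if, for each fixed $p$,
\[
\Div(q,p)=F(q)+\alpha\cdot q
\]
for some generator $F$ and some $\alpha\in\R^n$. It is \emph{strictly convex} if $F$ is strictly convex on the set where it is finite. A sparsification is \emph{efficient} if it minimizes $\E[\Div(Q,p)]$ over all $\cS$-sparsifications of $p$.
\end{defn}

No differentiability is assumed. The value $+\infty$ accommodates divergences, such as Kullback--Leibler divergence, that are defined on only part of $\R^n$. Since $\E[\alpha\cdot Q]=\alpha\cdot p$, efficiency depends only on $F$.

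Our first main result, in Section~\ref{sec:matroid}, is that on a matroid the following procedure is efficient for all of these divergences.

\framed{\textbf{Algorithm.} \emph{Unbiased Sparsification on a Matroid (US-M).}\\
Given a nonzero $p\in\R^n_{\ge0}$, form its heavy chain. Draw an allowed set $I\subseteq\supp p$ from any distribution with
\[
\Pr(i\in I)=p_i/\ell_j\qquad(i\in L_j,\ 1\le j\le t).
\]
Output the vector
\[
Q_i=\begin{cases}\ell_j,&\text{if } i\in I\cap L_j;\\ 0,&\text{if } i\notin I.\end{cases}
\]}

For rational $p$ and a membership oracle for $\cS$, both the chain and a suitable distribution can be computed in polynomial time by standard methods~\cite{fujishige,cunningham}. As an example, take $p=(3,3,1,1)/8$, and allow every pair except $\{1,2\}$. Then $A_1=\{1,2\}$, and US-M puts $3/4$ on one of the first two coordinates and $1/4$ on one of the last two. If every pair were allowed, both nonzero entries would be $1/2$.

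Our second main result, in Section~\ref{sec:general}, concerns all other support families. Exact universal efficiency fails for each of them, so we measure how nearly it can be achieved.

\begin{defn}
An $\cS$-sparsification $Q$ of $p$ is \emph{$C$-universal}, where $C>0$, if
\[
\E[F(Q/C)]\le\E[F(Q')]
\]
for every sign-invariant generator $F$ and every $\cS$-sparsification $Q'$ of $p$. The \emph{price of universality} $C(\cS)$ is the infimum of those $C$ for which every $p\in\R^n$ has a $C$-universal sparsification.
\end{defn}

Here $Q$ is exactly unbiased, and the factor $C$ enters only in the comparison. In particular, a $C$-universal $Q$ minimizes $(\E\norm Q^r)^{1/r}$ to within a factor $C$ for every permutation- and sign-invariant norm and every $r\ge1$. We show that the largest price among families of rank $m$ is exactly
\begin{equation}\label{eq:Cm}
C_m=\sum_{k=1}^m\bigl(\sqrt k-\sqrt{k-1}\bigr)^2 .
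\end{equation}
Thus $C_2=4-2\sqrt2$, and $C_m<4.5$ for all $m\le10^6$.

\section{Matroid Supports}\label{sec:matroid}

We first replace a competing sparsification by the mean of its sorted coordinates. We then show that the rank constraints along the heavy chain force this mean to majorize the output of US-M. Neither step depends on the signs of the competitor.

\subsection{Profile Concentration}

The \emph{profile} $x\da$ of $x\in\R^n$ lists its entries in weakly decreasing order. Let $T_k(x)$ be the sum of the $k$ largest entries, with $T_0=0$ and $T_k=T_n$ for $k>n$. The sequence $T_0(x),\dots,T_n(x)$ is concave. We write $y\prec u$, and say that $u$ \emph{majorizes} $y$, if $T_k(y)\le T_k(u)$ for all $k$, with equality at $k=n$.

\begin{lemma}[Profile concentration]\label{lem:profile}
Let $F$ be a generator, $Q$ an integrable random vector, and $y\in\R^n_{\ge0}$.
\begin{enumerate}[a)]
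\item If $y\prec\E[Q\da]$, then $F(y)\le\E[F(Q)]$. If $F$ is strictly convex and equality holds, then $Q\da=y\da$ almost surely.
\item If $F$ is sign-invariant and $T_k(y)\le\E[T_k(\abs Q)]$ for all $k$, then $F(y)\le\E[F(Q)]$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{pf:profile}.
\end{proof}

\subsection{Optimality of US-M}

The set $I$ drawn by US-M satisfies $\abs{I\cap A_j}\le r_j$, while $\E\abs{I\cap A_j}=s(A_j)=r_j$. Hence $\abs{I\cap A_j}=r_j$ almost surely. The output therefore has a deterministic profile,
\begin{equation}\label{eq:y}
y=(\underbrace{\ell_1,\dots,\ell_1}_{r_1-r_0},\ \dots,\
\underbrace{\ell_t,\dots,\ell_t}_{r_t-r_{t-1}},\ 0,\dots,0),
\end{equation}
and $T_{r_j}(y)=p(A_j)$ for every $j$. In particular, US-M turns probability vectors into probability vectors.

\begin{theorem}\label{thm:matroid}
Let $\cS$ be a matroid, let $p\in\R^n_{\ge0}$ be nonzero, and let $\Div$ be convex and permutation-invariant. Every sparsification produced by US-M is efficient among all $\cS$-sparsifications of $p$, including signed ones. If $\Div$ is strictly convex, there are no other efficient sparsifications.
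\end{theorem}
\begin{proof}
See Appendix~\ref{pf:matroid}.
\end{proof}

Consider a single budget $m<n$ and a positive $p$. By \eqref{eq:flat}, the set $A_{t-1}$ has fewer than $m$ elements. Thus $s(A_{t-1})=r_{t-1}=\abs{A_{t-1}}$, so on this set $s_i=1$ and $p_i>\ell_t$. It follows that $s_i=\min(1,p_i/\ell_t)$ for all $i$, and $\sum_is_i=m$. Each sampled coordinate receives the value $\max(p_i,\ell_t)$. These are precisely the \emph{preservative} sparsifications of~\cite{eus}, so we obtain their conjecture.

\begin{corollary}
For $p\in\R^n_{>0}$, the preservative $m$-sparsifications are efficient among all real-valued $m$-sparsifications, for every convex permutation-invariant divergence. Under strict convexity they are the only efficient ones.
\end{corollary}

\section{General Supports}\label{sec:general}

Now let $\cS$ be any support family. The generators in this section are sign-invariant, so we may flip signs and assume $p\ge0$. We also discard the trivial case $p=0$. Our first step turns $C$-universality into a condition on each realization of $Q$, and then into a family of linear inequalities for $p$. The main work is to prove these inequalities with the best constant.

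\subsection{A Pathwise Criterion}

For integers $k\ge0$, define
\[
\varphi(k)=\inf_Q\E[T_k(\abs Q)],
\]
where $Q$ ranges over the $\cS$-sparsifications of $p$. Different values of $k$ may call for different $Q$. As an infimum of nondecreasing concave sequences, $\varphi$ is nondecreasing and concave. We extend it to $[0,\infty)$ by linear interpolation. We have $\varphi(0)=0$ and $\varphi(1)\ge\max_ip_i>0$. Also $\varphi(n)=p([n])$, a value attained by placing all the mass on one index drawn in proportion to $p$.

Suppose that $j\ge0$ is an integer and $u\in[0,1]^n$ satisfies $u(I)\le j$ for every allowed $I$. Then $u\cdot Q\le T_j(\abs Q)$ almost surely for every sparsification $Q$, and hence
\begin{equation}\label{eq:test}
u\cdot p\le\varphi(j).
\end{equation}

For $w\in\R^n_{\ge0}$, an allowed set $I$, and an integer $a\ge1$, put $N_\tau=\abs{\{i\in I:w_i>\tau\}}$ and
\[
V_a(I,w)=\int_{\{\tau\ge0\,:\,N_\tau\ge a\}}\varphi(N_\tau)\,d\tau .
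\]
If $v_1\ge v_2\ge\cdots$ are the entries of $w$ on $I$, followed by zeros, then
\begin{equation}\label{eq:V}
V_a(I,w)=\sum_{k\ge a}(v_k-v_{k+1})\varphi(k).
\end{equation}
Write $V_a(w)=\max_{I\in\cS}V_a(I,w)$.

\begin{lemma}[Pathwise criterion]\label{lem:path}
\leavevmode
\begin{enumerate}[a)]
\item A sparsification $Q$ of $p$ is $C$-universal if and only if $T_k(\abs Q)\le C\varphi(k)$ almost surely for every $k$.
\item Such a $Q$ exists if and only if
\begin{equation}\label{eq:dual}
w\cdot p\le C\,V_1(w)\quad\text{for all }w\in\R^n_{\ge0}.
\end{equation}
In that case it can be chosen to take at most $n+1$ values.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{pf:path}.
\end{proof}

\subsection{Necessity of the Matroid Condition}

\begin{theorem}\label{thm:converse}
If $\cS$ is not a matroid, then there is a $p\in\R^n_{>0}$ for which no $\cS$-sparsification is efficient for all sign-invariant generators. Moreover, $C(\cS)=1$ if and only if $\cS$ is a matroid.
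\end{theorem}
\begin{proof}
See Appendix~\ref{pf:converse}.
\end{proof}

This also explains why we place the factor $C$ inside $F$. The proof of Lemma~\ref{lem:path} shows that each loss $\max(0,T_k(\abs q)-c)$ with $c>\varphi(k)$ has minimum expectation zero. For the $p$ of Theorem~\ref{thm:converse}, no sparsification makes all these expectations vanish. So no finite factor outside $F$ would suffice.

\subsection{The Price of Universality}

For integers $1\le a\le b$, let
\begin{equation}\label{eq:Gamma}
\Gamma(a,b)=1+\sum_{k=a}^{b-1}\bigl(\sqrt{k+1}-\sqrt k\bigr)^2\le1+\tfrac14\ln\tfrac ba .
\end{equation}
The inequality follows by applying Cauchy--Schwarz to $\sqrt{k+1}-\sqrt k=\int_k^{k+1}dx/(2\sqrt x)$. Note that $\Gamma(1,m)=C_m$. The $k$th term of \eqref{eq:Cm} is at least $1/(4k)$, so $C_m\ge\frac14\ln m$.

The next lemma is our main estimate. We prove it by covering $w$ with a nonnegative combination of vectors $u$ to which \eqref{eq:test} applies. The coefficients solve a linear program that involves $\cS$ and $p$ only through $\varphi$. The case $a=h=1$ is enough for Theorem~\ref{thm:price}.

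\begin{lemma}[Covering estimate]\label{lem:cover}
Let $1\le a\le h\le b$ be integers, let $w\in\R^n_{\ge0}$, and let $M>0$. Suppose that
\[
\rho(\supp w)\le b,\quad V_a(w)\le M,\quad \varphi(h)\max_iw_i\le M .
\]
Then
\[
w\cdot p\le\Bigl(1+\frac{a-1}{h}\Bigr)\Gamma(a,b)\,M .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{pf:cover}.
\end{proof}

\begin{theorem}\label{thm:price}
If $\cS$ has rank at most $m$, then every $p\in\R^n$ has a $C_m$-universal $\cS$-sparsification. For every $m\ge1$, there are a support family of rank $m$ and a positive vector that has no $C$-universal sparsification with $C<C_m$.
\end{theorem}
\begin{proof}
See Appendix~\ref{pf:price}.
\end{proof}

When $\cS$ is described by a few matroid constraints, the dependence on the rank disappears.

\begin{theorem}\label{thm:intersection}
Let $C^*(\kappa)$ be the supremum of $C(\cS)$ over all $n$ and all support families that are intersections of $\kappa$ matroids. Then $C^*(\kappa)\le\kappa$ for every $\kappa$, and
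\[
C^*(\kappa)=\bigl(\tfrac14+o(1)\bigr)\ln\kappa\qquad(\kappa\to\infty).
\]
\end{theorem}
\begin{proof}
See Appendices~\ref{pf:greedy} through~\ref{pf:lower}.
\end{proof}

In particular, bipartite matchings and transposable masks of every size have price at most $2$.

\section{Generalizations and Open Questions}

For sign-invariant generators, Theorem~\ref{thm:matroid} extends to every $p\in\R^n$ by flipping signs. For general generators the hypothesis $p\ge0$ cannot be dropped, even with a single budget.

To see this, take $m=3$ and $p=(2,2,1,-1,-1)$. Let $F$ be the Euclidean distance to the convex hull $K$ of the vectors $\pm3\cdot\ones_I$ with $\abs I=3$. The sparsification that equals $(3,3,3,0,0)$ with probability $2/3$ and $(0,0,-3,-3,-3)$ with probability $1/3$ has zero loss. Any efficient $Q$ therefore lies in $K$ almost surely. The functional $q_1+q_2-q_4-q_5$ equals $6$ at $p$. This is its maximum on $K$, attained only on the segment joining the two vectors above. Interior points of that segment have at least four nonzero entries, so the efficient law is unique. It makes $Q_3$ negative with positive probability although $p_3>0$. It is also inefficient for the generator $\norm q_1$, since $\E\norm Q_1=9>7=\norm p_1$. Thus, for targets of mixed sign, leaving the orthant of $p$ can help, and a universal optimum need not exist.

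Theorems~\ref{thm:price} and~\ref{thm:intersection} are existence results, and we have not given a fast sampler for them. For which families can the same factors be reached in polynomial time? We also do not know the exact value of $C^*(2)$.

\appendices
\section{Proofs for Matroid Supports}

\subsection{Proof of Lemma~\ref{lem:profile}}\label{pf:profile}

We use two standard facts \cite[2.B.3 and 5.A.9]{moa}. If $y\prec u$, then $y$ is a convex combination of rearrangements of $u$. If only $T_k(y)\le T_k(u)$ for all $k$, then $y\le y'\prec u$ for some $y'$. We also use Jensen's inequality for Borel convex functions on convex subsets of $\R^n$, which requires no continuity \cite[Theorem 10.2.6]{dudley}. Since $F$ has an affine minorant, its expectations are defined in $(-\infty,+\infty]$.

For a), put $u=\E[Q\da]$. Then
\[
F(y)\le F(u)\le\E[F(Q\da)]=\E[F(Q)].
\]
Suppose that $F$ is strictly convex and equality holds throughout. All these values are then finite. The first equality forces $y$ to be a rearrangement of $u$, so $y\da=u$. If $Q\da\ne u$ with positive probability, then
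\[
F(u)\le\E\Bigl[F\Bigl(\frac{Q\da+u}2\Bigr)\Bigr]<\frac{\E[F(Q\da)]+F(u)}2=F(u),
\]
which is impossible.

For b), choose $y'$ with $y\le y'\prec\E[\abs Q\da]$. A sign-invariant convex function is nondecreasing in each coordinate on $\R^n_{\ge0}$. Part a) now gives $F(y)\le F(y')\le\E[F(\abs Q)]=\E[F(Q)]$.

\subsection{Proof of Theorem~\ref{thm:matroid}}\label{pf:matroid}

The output of US-M is an $\cS$-sparsification of $p$, and the generator $F$ takes the value $F(y)$ on it almost surely, with $y$ as in \eqref{eq:y}. Let $Q$ be any $\cS$-sparsification of $p$, and put $u=\E[Q\da]$, so that $T_k(u)=\E[T_k(Q)]$.

The set $A_j\cap\supp Q$ has at most $r_j$ elements, and $\abs{A_j}\ge r_j$. We can therefore enlarge it to exactly $r_j$ elements of $A_j$ by adding indices at which $Q$ vanishes. This expresses $Q(A_j)$ as a sum of exactly $r_j$ entries of $Q$. Whatever their signs,
\begin{equation}\label{eq:pad}
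Q(A_j)\le T_{r_j}(Q).
\end{equation}
Taking expectations gives
\[
T_{r_j}(y)=p(A_j)\le T_{r_j}(u)\qquad(0\le j\le t).
\]
In addition, $T_n(y)=p([n])=T_n(u)$. Between consecutive members of the list $r_0,\dots,r_t,n$, the sequence $T_k(y)$ is affine in $k$ and the sequence $T_k(u)$ is concave. Hence $y\prec u$. Lemma~\ref{lem:profile} gives $F(y)\le\E[F(Q)]$, which proves efficiency.

Now let $F$ be strictly convex and let $Q$ be efficient. By Lemma~\ref{lem:profile}, $Q\da=y$ almost surely. Then \eqref{eq:pad} reads $Q(A_j)\le p(A_j)$, and unbiasedness makes this an almost sure equality. Exactly $r_j$ entries of $Q$ are at least $\ell_j$, and the others lie in $[0,\ell_j)$. A set of at most $r_j$ entries can have sum $T_{r_j}(y)$ only if it consists of those $r_j$ entries. Thus, almost surely,
\[
A_j\cap\supp Q=\{i:Q_i\ge\ell_j\}\qquad(1\le j\le t).
\]
It follows that $Q_i\in\{0,\ell_j\}$ for $i\in L_j$, and that $Q$ vanishes outside $A_t$. Unbiasedness forces $\Pr(Q_i\ne0)=p_i/\ell_j$ on $L_j$. So $Q$ is produced by US-M with $I=\supp Q$.

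\section{Proofs for General Supports}

Throughout this appendix, $\delta_k=\varphi(k)-\varphi(k-1)$ for $1\le k\le n$. The vector $\delta$ is nonnegative and weakly decreasing, and $T_k(\delta)=\varphi(k)$.

\subsection{Proof of Lemma~\ref{lem:path}}\label{pf:path}

Suppose the pathwise bounds in a) hold, and let $Q'$ be any sparsification of $p$. Almost every value $q$ of $Q$ satisfies $T_k(\abs q/C)\le\E[T_k(\abs{Q'})]$ for all $k$. Lemma~\ref{lem:profile}\,b) gives $F(q/C)\le\E[F(Q')]$, so $Q$ is $C$-universal.

Conversely, let $Q$ be $C$-universal. Fix $k\ge1$ and a sparsification $Q'$, and put $Z=T_k(\abs{Q'})$ and $c=\E[Z]>0$. Reweight the underlying probability measure by the density $Z/c$, and under the new measure let $Q''=cQ'/Z$. Since $Q'=0$ whenever $Z=0$, the mean of $Q''$ is $p$. Its support is allowed, and $T_k(\abs{Q''})=c$ almost surely. The sign-invariant generator
\[
F(q)=\max(0,T_k(\abs q)-c)
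\]
therefore has $\E[F(Q'')]=0$. Hence $\E[F(Q/C)]=0$, that is, $T_k(\abs Q)\le Cc$ almost surely. Taking a sequence of $Q'$ with $c\to\varphi(k)$ proves a).

For b), let $K$ be the convex hull of the compact set
\[
K_0=\{q:\supp q\in\cS,\ T_k(\abs q)\le\varphi(k)\text{ for all }k\}.
\]
By a), a $C$-universal sparsification exists exactly when $p/C\in K$. Carath\'eodory's theorem then provides one with at most $n+1$ values.

Let $w\ge0$. If $q\in K_0$ has support $I$, then
\[
w\cdot q\le\int_0^\infty\sum_{i\in I:\,w_i>\tau}\abs{q_i}\,d\tau\le V_1(I,w).
\]
On the other hand, for any allowed $I$, placing $\delta_1,\dots,\delta_{\abs I}$ on $I$ in decreasing order of $w$ gives a point $q\in K_0$. By \eqref{eq:V} and summation by parts, it has $w\cdot q=V_1(I,w)$. So $\max_{q\in K}w\cdot q=V_1(w)$. Since $K$ is invariant under sign changes, its support function at an arbitrary $w\in\R^n$ is $V_1(\abs w)$. Finally, $w\cdot p\le\abs w\cdot p$. The separation theorem now shows that $p/C\in K$ is equivalent to \eqref{eq:dual}.

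\subsection{Proof of Theorem~\ref{thm:converse}}\label{pf:converse}

If $\cS$ is not a matroid, there are allowed sets $I,J$ with $\abs J=d$ and $\abs I=d+1$ such that $J\cup\{i\}\notin\cS$ for all $i\in I\setminus J$. Singletons are allowed, so $d\ge1$. For small $\epsilon>0$, put
\[
p=\ones_J+\epsilon\ones_I+\epsilon^2\ones_{[n]},\qquad M=1+\epsilon+n\epsilon^2 .
\]
Choose $J$ with probability $1/M$, choose $I$ with probability $\epsilon/M$, and choose each singleton with probability $\epsilon^2/M$. Then $M$ times the indicator of the chosen set is a sparsification of $p$. Hence $\delta_1=\varphi(1)\le M$.

Suppose that $Q$ is efficient for all sign-invariant generators, which means that it is $1$-universal. By Lemma~\ref{lem:path}, $T_k(\abs Q)\le\varphi(k)\le\E[T_k(\abs Q)]$ almost surely. So $\abs Q\da=\delta$ almost surely. Moreover $\E\norm Q_1=\varphi(n)=\E[Q([n])]$, so $Q\ge0$ almost surely. The $d$ largest entries of $\delta$ sum to at most $dM$, whence
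\[
n\delta_{d+1}\ge p([n])-dM=\epsilon-(d-1)n\epsilon^2\ge\epsilon/2
\]
for small $\epsilon$.

Put $\eta=\epsilon/(2n)$. The random set $H=\{i:Q_i\ge\eta\}$ is allowed and has at least $d+1$ elements. Outside $I\cup J$ we have $\E[Q_i]=\epsilon^2$, so Markov's inequality gives
\[
\Pr(H\not\subseteq I\cup J)\le n\epsilon^2/\eta=2n^2\epsilon .
\]
If $H\subseteq I\cup J$, then $H$ cannot contain $J$, by the choice of $I$ and $J$. In that event $Q(J)\le(d-1)M+\eta$. In any event $Q(J)\le dM$. Therefore
\[
d\le p(J)=\E[Q(J)]\le(d-1)M+\eta+2n^2\epsilon M .
\]
The right side tends to $d-1$ as $\epsilon\to0$. So no such $Q$ exists when $\epsilon$ is small enough.

For this $p$, Lemma~\ref{lem:path} supplies a $w\ge0$ with $w\cdot p>V_1(w)>0$, and so $C(\cS)\ge w\cdot p/V_1(w)>1$. If $\cS$ is a matroid, then $C(\cS)\le1$ by Theorem~\ref{thm:matroid} applied to $\abs p$. The generator $\norm q_1$ shows that $C(\cS)\ge1$ for every $\cS$.

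\subsection{Proof of Lemma~\ref{lem:cover}}\label{pf:cover}

Rescale $w$ so that $M=1$. Unless otherwise indicated, $j$ and $k$ run over $a,\dots,b$.

\emph{Choosing the coefficients.} We claim that there are $c_j\ge0$ with
\begin{align}
\sum_jc_j\min(j,k)&\ge k/\varphi(k)\quad\text{for all }k,\label{eq:lp1}\\
\sum_jc_j\varphi(j)&\le\Gamma(a,b).\label{eq:lp2}
\end{align}
Minimizing the left side of \eqref{eq:lp2} over $c\ge0$ subject to \eqref{eq:lp1} is a feasible, bounded linear program. By duality, its value is the maximum of $\sum_kkx_k/\varphi(k)$ over those $x\ge0$ for which
\[
\psi(j):=\sum_kx_k\min(j,k)\le\varphi(j)\quad\text{for all }j .
\]
Fix such an $x\ne0$, and use the same formula to define $\psi(a-1)$ and $\psi(b+1)$. Then $\psi(k)>0$ for $k\ge a$, and
\begin{gather*}
x_k=2\psi(k)-\psi(k-1)-\psi(k+1),\\
\psi(a-1)=\tfrac{a-1}a\,\psi(a),\qquad\psi(b+1)=\psi(b).
\end{gather*}
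Put $\gamma_k=\psi(k+1)/\psi(k)$. Using $\psi(k)\le\varphi(k)$ and collecting terms, we obtain
\begin{align*}
\sum_k\frac{kx_k}{\varphi(k)}&\le\sum_k\frac{kx_k}{\psi(k)}\\
&=\sum_k2k-(a-1)-b-\sum_{k=a}^{b-1}\Bigl(k\gamma_k+\frac{k+1}{\gamma_k}\Bigr)\\
&=1+\sum_{k=a}^{b-1}\Bigl(2k+1-k\gamma_k-\frac{k+1}{\gamma_k}\Bigr).
\end{align*}
By the inequality of arithmetic and geometric means, the $k$th summand is at most $2k+1-2\sqrt{k(k+1)}=(\sqrt{k+1}-\sqrt k)^2$. This proves the claim.

\emph{Transforming the weights.} The next step adapts the classical fact that a Lorentz space embeds in every rearrangement-invariant space with the same fundamental function \cite[Chapter 2]{bs}. Define
\[
g(z)=\sum_jc_j\min(1,jz)\qquad(z\ge0).
\]
This function is continuous, nondecreasing, and concave, with $g(0)=0$. By \eqref{eq:lp1}, $g(1/k)\ge1/\varphi(k)$ for all $k$. For $0\le v\le1/\varphi(a)$, we may therefore set
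\[
\Phi(v)=\min\{z\ge0:g(z)\ge v\}.
\]
Then $\Phi$ is nondecreasing, and it is convex because $g$ is concave. Also $\Phi(0)=0$ and $\Phi(1/\varphi(k))\le1/k$. Since $w_i\le1/\varphi(h)\le1/\varphi(a)$, the numbers $z_i=\Phi(w_i)$ are defined and satisfy $z_i\le1/h$.

We show that every allowed $I$ satisfies
\begin{equation}\label{eq:z}
z(I)\le\beta:=1+(a-1)/h .
\end{equation}
Let $v_1\ge v_2\ge\cdots$ be the entries of $w$ on $I$, followed by zeros. Then $v_{b+1}=0$, because $\rho(\supp w)\le b$. Put $\theta_k=(v_k-v_{k+1})\varphi(k)\ge0$. By \eqref{eq:V}, $\sum_k\theta_k=V_a(I,w)\le1$. For $a\le i\le b$ we have $v_i=\sum_{k=i}^b\theta_k/\varphi(k)$. Convexity and $\Phi(0)=0$ give
\[
\sum_{i=a}^b\Phi(v_i)\le\sum_{i=a}^b\sum_{k=i}^b\frac{\theta_k}k\le\sum_k\theta_k\le1 .
\]
Each of $\Phi(v_1),\dots,\Phi(v_{a-1})$ is at most $1/h$, so \eqref{eq:z} follows.

\emph{Covering $w$.} Define vectors $u^j$ by $u^j_i=\min(1,jz_i)/\beta$. They lie in $[0,1]^n$, and \eqref{eq:z} gives $u^j(I)\le j$ for all allowed $I$. Thus $u^j\cdot p\le\varphi(j)$ by \eqref{eq:test}. Moreover $w_i\le g(z_i)=\beta\sum_jc_ju^j_i$ for every $i$. Since $p\ge0$, we conclude from \eqref{eq:lp2} that
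\[
w\cdot p\le\beta\sum_jc_j\varphi(j)\le\beta\,\Gamma(a,b).
\]

\subsection{Proof of Theorem~\ref{thm:price}}\label{pf:price}

For nonzero $w\ge0$, apply Lemma~\ref{lem:cover} with $a=h=1$, $b=m$, and $M=V_1(w)$. Its last hypothesis holds because $V_1(\{i\},w)=\varphi(1)w_i$. We obtain $w\cdot p\le C_mV_1(w)$, and Lemma~\ref{lem:path} gives the upper bound.

For sharpness, take disjoint blocks $B_1,\dots,B_m$ with $\abs{B_k}=k$. Let $\cS_m$ consist of the sets contained in a single block. Put $\sigma_k=\sqrt k-\sqrt{k-1}$ for $k\le m$, and $\sigma_{m+1}=0$. Let $p$ take the value $x_k=\sigma_k-\sigma_{k+1}>0$ on $B_k$. For $1\le j\le m$,
\[
\sum_{k=1}^mx_k\min(j,k)=\sigma_1+\dots+\sigma_j=\sqrt j .
\]
So we may choose block $k$ with probability $x_k\min(j,k)/\sqrt j$ and give each of its coordinates the value $\sqrt j/\min(j,k)$. The result is a sparsification of $p$ on which $T_j$ always equals $\sqrt j$. Hence $\varphi(j)\le\sqrt j$.

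Now let $w$ equal $1/\sqrt k$ on $B_k$. Then $V_1(w)=\max_k\varphi(k)/\sqrt k\le1$, whereas summation by parts gives
\[
w\cdot p=\sum_{k=1}^m\sqrt k\,(\sigma_k-\sigma_{k+1})=\sum_{k=1}^m\sigma_k^2=C_m .
\]
By Lemma~\ref{lem:path}, no sparsification of $p$ is $C$-universal for $C<C_m$.

\section{Intersections of Matroids}

\subsection{The Greedy Bound}\label{pf:greedy}

Let $\cS$ be an intersection of $\kappa$ matroids. We recall a standard extension property~\cite{kh,mestre}: for allowed $I$ and $J$, there is an allowed $I'$ with
\begin{equation}\label{eq:extend}
I\subseteq I'\subseteq I\cup J,\qquad\abs{J\setminus I'}\le\kappa\abs{I\setminus J}.
\end{equation}
Indeed, in each matroid extend $I$ to a maximal independent subset of $I\cup J$. It has at least $\abs J$ elements, so it omits at most $\abs{I\setminus J}$ elements of $I\cup J$. Let $I'$ be the intersection of these $\kappa$ extensions. In particular, if $I$ is a maximal allowed subset of $A$ and $J\subseteq A$ is allowed, then $I'=I$ and $\abs J\le\kappa\abs I$. So $\abs I\ge\rho(A)/\kappa$.

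Fix $w\ge0$, and write $W_\tau=\{i:w_i>\tau\}$. Scan the indices in decreasing order of $w$, adding each one to a set $I$ whenever the result is allowed. Then $I\cap W_\tau$ is a maximal allowed subset of $W_\tau$ for every $\tau$. Concavity of $\varphi$, followed by \eqref{eq:test} with $u=\ones_{W_\tau}$, gives
\[
\kappa\,\varphi(\abs{I\cap W_\tau})\ge\varphi(\rho(W_\tau))\ge p(W_\tau).
\]
Integrating over $\tau\ge0$ yields $\kappa V_1(I,w)\ge w\cdot p$. By Lemma~\ref{lem:path}, $C^*(\kappa)\le\kappa$.

\subsection{The Logarithmic Upper Bound}\label{pf:upper}

We split $w$ into bands on which the rank changes by a bounded factor, and apply Lemma~\ref{lem:cover} to each band. The maximizing sets of well-separated bands can then be merged with little loss. Grouping scales by residue class in order to merge them is also used in~\cite{fh}.

Choose integers $N,R\ge2$ and $L\ge1$ with
\begin{equation}\label{eq:params}
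R^{L-1}\ge\kappa N^2 .
\end{equation}
For integers $d\ge0$, let
\begin{align*}
D_d&=\{\tau\ge0:R^d\le\rho(W_\tau)<R^{d+1}\},\\
w^d&=\int_{D_d}\ones_{W_\tau}\,d\tau .
\end{align*}
We ignore those $d$ for which $D_d$ is empty. Then $w=\sum_dw^d$. The function $\tau\mapsto\rho(W_\tau)$ is a nonincreasing, right-continuous step function, so each $D_d$ is an interval $[\tau_d,\tau_d')$. The level set $\{i:w^d_i>\xi\}$ equals $W_{\tau_d+\xi}$ for $0\le\xi<\tau_d'-\tau_d$, and is empty for larger $\xi$. In particular, the sets $\supp w^d=W_{\tau_d}$ increase with $d$, and $\rho(\supp w^d)<R^{d+1}$.

Put $a_d=\lceil R^d/N\rceil$ and $M_d=V_{a_d}(w^d)$. Choose an allowed $J_d\subseteq\supp w^d$ that attains this maximum. Then
\begin{equation}\label{eq:Md}
M_d=\int_{E_d}\varphi(\abs{J_d\cap W_\tau})\,d\tau,
\end{equation}
where $E_d=\{\tau\in D_d:\abs{J_d\cap W_\tau}\ge a_d\}$.

The smallest of the finitely many sets $W_\tau$ with $\tau\in D_d$ contains an allowed set of size $R^d\ge a_d$. Using this set in the definition of $V_{a_d}(w^d)$ shows that
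\[
M_d\ge(\tau_d'-\tau_d)\varphi(R^d)=\varphi(R^d)\max_iw^d_i .
\]
So Lemma~\ref{lem:cover} applies with $(a,h,b)=(a_d,R^d,R^{d+1})$. Here $(a-1)/h\le1/N$ and $b/a\le RN$, and \eqref{eq:Gamma} gives
\begin{equation}\label{eq:band}
w^d\cdot p\le\bigl(1+\tfrac1N\bigr)\bigl(1+\tfrac14\ln(RN)\bigr)M_d .
\end{equation}

Fix a residue class $\mathcal D$ modulo $L$. Starting from $I=\varnothing$, go through the $d\in\mathcal D$ in increasing order, each time extending $I$ within $I\cup J_d$ by \eqref{eq:extend}. Just before step $d$, the set $I$ is either empty or an allowed subset of $\supp w^{d'}$ for some $d'\le d-L$. By \eqref{eq:params},
\[
\kappa\abs I\le\kappa R^{d-L+1}\le R^d/N^2\le a_d/N .
\]
Elements are never removed, so the final set $I$ omits at most $a_d/N$ elements of $J_d$, for every $d\in\mathcal D$. For $\tau\in E_d$, it follows that
\[
\abs{I\cap W_\tau}\ge\bigl(1-\tfrac1N\bigr)\abs{J_d\cap W_\tau}.
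\]
The sets $E_d$ are disjoint, and $\varphi$ is nondecreasing and concave with $\varphi(0)=0$. Hence \eqref{eq:Md} gives
\[
V_1(w)\ge V_1(I,w)\ge\bigl(1-\tfrac1N\bigr)\sum_{d\in\mathcal D}M_d .
\]
Sum this over the $L$ residue classes and combine it with \eqref{eq:band}. Lemma~\ref{lem:path} then shows that
\[
C^*(\kappa)\le L\,\frac{N+1}{N-1}\Bigl(1+\tfrac14\ln(RN)\Bigr).
\]
For $\kappa\ge2$, put $\lambda=\ln\kappa$ and take
\[
N=\lceil\lambda\rceil+1,\quad R=\lceil e^{\sqrt\lambda}\rceil,\quad
L=1+\Bigl\lceil\frac{\ln(\kappa N^2)}{\ln R}\Bigr\rceil .
\]
Then \eqref{eq:params} holds, $N\to\infty$, and both $L$ and $\ln(RN)$ are $(1+o(1))\sqrt\lambda$. Therefore $C^*(\kappa)\le(\frac14+o(1))\ln\kappa$.

\subsection{The Lower Bound}\label{pf:lower}

For $\kappa\ge2$, Bertrand's postulate gives a prime $q$ with $\kappa/2<q\le\kappa$. Place the blocks $B_1,\dots,B_q$ of Appendix~\ref{pf:price} on the $q$ distinct vertical lines of the affine plane $\mathbb F_q^2$. For each slope in $\mathbb F_q$, the subsets of $\bigcup_kB_k$ that meet every line of that slope at most once form a partition matroid.

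Two distinct points lie on a common nonvertical line exactly when they belong to different blocks. The intersection of these $q$ matroids is therefore $\cS_q$. Repeating a matroid if necessary, we see that $\cS_q$ is an intersection of $\kappa$ matroids. By Appendix~\ref{pf:price},
\[
C^*(\kappa)\ge C_q\ge\tfrac14\ln(\kappa/2).
\]
This completes the proof of Theorem~\ref{thm:intersection}.

\end{document}
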